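# The Smoothed Complexity of Non-convex Regularized Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex penalties are widely used in sparse learning, and solvers such as HONOR use second-order information to reach critical points quickly in practice. The general guarantees are far weaker, and it is natural to blame the gap on degenerate instances that a little noise would destroy. In this paper, we show that this explanation fails on the class of losses for which such solvers are analyzed. Our contributions are as follows: (1) For LSP, SCAD, MCP and similar penalties, we construct well-conditioned strongly convex losses in dimension $\mathrm{polylog}(1/\varepsilon)$ that stay hard under *every* independent perturbation of size $c/\log(1/\varepsilon)$. Any randomized algorithm, even with access to all derivatives, needs $\Omega(\varepsilon^{-2}/\log^4(1/\varepsilon))$ rounds of queries to find an $\varepsilon$-critical point, although the perturbed objective has only one critical point. (2) HONOR needs $O(\varepsilon^{-2})$ iterations, so the smoothed complexity is $\tilde\Theta(\varepsilon^{-2})$. With the $\ell_1$ penalty, the same losses need $O(\log(1/\varepsilon))$ iterations. (3) Under Gaussian linear noise in dimension $n$, we obtain the lower bound $e^{\Omega(\sqrt n)}$. Smoothed polynomial time remains impossible when the code of the loss is given, unless the Sink-of-Verifiable-Line problem is easy.

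## 1 Introduction

The Log-Sum Penalty (LSP) [4], the Smoothly Clipped Absolute Deviation (SCAD) [10] and the Minimax Concave Penalty (MCP) [25] reduce the bias of $\ell_1$ regularization. Global minimization with such penalties is strongly NP-hard [7], so algorithms aim at critical points. GIST [13] uses proximal gradient steps. HONOR, due to Gong and Ye [12], combines them with quasi-Newton steps and is much faster in their experiments. Its analysis shows, without a rate, that limit points are critical for coercive losses with Lipschitz gradients. Geometric rates are known when the loss has enough restricted curvature to offset the penalty [18]. However, it has remained unclear whether second-order information can give fast convergence on *typical* instances of the general class.

Worst-case theory does not settle this question. Carmon, Duchi, Hinder and Sidford [5] prove that finding an $\varepsilon$-stationary point takes $\Omega(\varepsilon^{-2})$ queries, in a dimension polynomial in $1/\varepsilon$. Low-dimensional worst cases are studied in [23, 3, 15, 26], and the computational problem is CLS-complete [11]. These results do not treat noise that exceeds $\varepsilon$ in every coordinate, and there are reasons to expect such noise to help. Almost every linear perturbation makes the critical points of a semi-algebraic function non-degenerate [9]. Following the smoothed analysis of Spielman and Teng [22], Cortild and Cartis [8] obtain a better dependence on $\varepsilon$ for perturbed convex and gradient-dominated problems.

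The usual route to a negative result is also closed. Smoothed hardness of Nash equilibria [6] follows because approximation at the noise level $\sigma$ is already hard. Here a $\sigma$-critical point can be found in $O(\sigma^{-2})$ steps. A hard instance must therefore keep its difficulty at scales far *below* the noise. The average-case obstructions of Huang and Sellke [16] concern a different task, finding stable optima of spin glasses with restricted classes of algorithms.

In this paper, we construct instances whose difficulty survives below the noise. We first build a monotone function that records the progress of a long computation in a few checkpoints of geometrically decreasing weight. We then represent each of its variables by an average of oscillating features. A perturbation only changes the phases of these features, and averaging removes its effect. To our knowledge, this is the first lower bound that rules out smoothed complexity polynomial in $n$, $1/\sigma$ and $\log(1/\varepsilon)$ for critical points under a Lipschitz gradient assumption. It also determines the exponent of $\varepsilon$.

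## 2 Non-convex Sparse Learning under Perturbations

We consider the problem

$$\min_{\mathbf x\in\mathbb R^n}\{f(\mathbf x)=l(\mathbf x)+h(\mathbf x)+r(\mathbf x)\},\tag{1}$$

where $h$ is a perturbation. The first two assumptions below are those of [12]. The third requires the penalty to be non-convex.

(A1) $l$ is coercive and has a Lipschitz continuous gradient.

(A2) $r(\mathbf x)=\sum_i\rho(|x_i|)$, where $\rho$ is concave, non-decreasing and continuously differentiable on $[0,\infty)$, with $\rho(0)=0<\rho'(0)$.

(A3) $\rho'$ is $\Gamma$-Lipschitz, and $\rho''\le-\zeta<0$ almost everywhere on an interval $I=[t_0-b,t_0+b]\subset(0,\infty)$ with $b>0$.

In the usual parameterization by $\lambda$ and $\theta$, the popular penalties satisfy (A3) as follows.

- LSP: $\Gamma=\lambda/\theta^2$, $\zeta=\Gamma/4$, $I=[\theta/2,\theta]$.
- SCAD: $\Gamma=\zeta=1/(\theta-1)$, $I=[\lambda,\theta\lambda]$.
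- MCP: $\Gamma=\zeta=1/\theta$, $I=[\theta\lambda/2,\theta\lambda]$.

The Clarke subdifferential $\partial^of(\mathbf x)$ consists of the vectors $\nabla l(\mathbf x)+\nabla h(\mathbf x)+\mathbf v$ with $v_i=\mathrm{sign}(x_i)\rho'(|x_i|)$ if $x_i\ne0$ and $|v_i|\le\rho'(0)$ otherwise. We call $\mathbf x$ **$\varepsilon$-critical** if $\mathrm{dist}(\mathbf 0,\partial^of(\mathbf x))\le\varepsilon$. This distance is the norm of the pseudo-gradient used by HONOR. All vector norms are Euclidean.

A perturbation has **size $\eta$ at $\mathbf z$** if $\|\nabla h(\mathbf z)\|\le\eta$ and $\nabla h$ is $\eta$-Lipschitz. Examples are small linear terms, small quadratic forms and small ridge terms.

An **algorithm** may be randomized and has unlimited computing power. It knows $\rho$, $h$ and all parameters. In each **round** it queries up to $\varepsilon^{-10}$ points. For each point it receives the germ of $l$, that is, the class of functions that agree with $l$ near that point. The germ determines the value and all derivatives that exist. An output counts as a query.

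**Remark 1** *The order of the quantifiers is essential. For a known $h$, one could simply subtract $h$ from a hard instance. We construct one distribution of losses that is hard for every $h$ of the permitted size. By averaging, for every distribution of such perturbations and every algorithm, there is then a fixed loss on which the algorithm is slow for most perturbations.*

## 3 Proposed Construction

Fix $q\in[2,4]$ and an integer $D\ge2$. With a sufficiently large absolute integer $c_0$, put

$$w_j=q^{-j},\qquad G=c_0\sum_{i=0}^D(2/q)^i,\qquad K=4G,\qquad \varepsilon_0=\tfrac18q^{-D/2}.$$

Before we present the loss, we introduce two functions $R$ and $W$.

**The checkpoint function $R$.** Consider the binary tree whose nodes $\nu$ are the binary strings of length $|\nu|\le D$. The root is $\emptyset$, and the children of $\nu$ are $\nu0$ and $\nu1$. Write $w_\nu=w_{|\nu|}$. We number the $T=2^{D+1}-1$ nodes in post-order (left subtree, right subtree, node) and identify nodes with their numbers. The root has number $T$. Each node carries a real variable $u_\nu$.

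Let $s(t)=10t^3-15t^4+6t^5$ on $[0,1]$, with $s=0$ to the left and $s=1$ to the right. Define

$$s_m(t)=s(t-m)\quad(m=1,2,3),\qquad p(t)=60\int_{-\infty}^ts(\tau+2)\,s(5-\tau)\,d\tau.$$

These functions are non-decreasing and $C^2$. Moreover, $0\le p\le360$, $p'=60$ on $[-1,4]$, and $p$ is concave on $[-1,\infty)$.

Let $E_j=360\,w_j\sum_{i=0}^{D-j}(2/q)^i$, so that $E_j=2E_{j+1}+360w_j$ for $j<D$. For a leaf, set $e_\nu=1$ and $R_\nu=w_\nu p(u_\nu)$. For a node of depth $j<D$, set

$$e_\nu=1-\big(1-s_1(u_\nu)\big)\big(1-s_3(u_{\nu0})\,s_3(u_{\nu1})\big),$$

$$R_\nu=\big(1-s_2(u_\nu)\big)\big(R_{\nu0}+s_3(u_{\nu0})R_{\nu1}\big)+2E_{j+1}\,s_2(u_\nu)+w_\nu e_\nu\,p(u_\nu).\tag{2}$$

Finally, let $R=R_\emptyset$.

To interpret Eq. (2), regard $R$ as a reward. Once both children of $\nu$ are finished, the last term pushes $u_\nu$ upward. At $u_\nu=2$ the push sustains itself. At $u_\nu=3$ the node collects the full reward of its subtrees, whose variables are no longer needed. At $u_\nu=4$ the node is finished.

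Every $\mathbf u\in\mathbb R^T$ determines a path from the root to a leaf: from $\nu$, go to $\nu0$ if $u_{\nu0}\le3$, and to $\nu1$ otherwise. The **active set** $\mathcal A(\mathbf u)$ consists of the root and both children of every internal node on this path. It has $2D+1$ elements, and $\sum_{\nu\in\mathcal A(\mathbf u)}w_\nu\le3$.

**The feature map and the function $W$.** Let $k$ be a positive integer and $d\ge(2D+1)k$. Choose $2D+1$ disjoint blocks of $k$ coordinates in $\mathbb R^d$: one for the root, and one for each combination of a positive depth and a last digit. Let $B(\nu)$ be the block of $\nu$. Many nodes share a block, but the nodes of an active set have distinct blocks.

Each node has a **label** $\boldsymbol\xi^\nu\in\{\pm1\}^{B(\nu)}$. Each coordinate has a **phase** $\varphi_i$, drawn independently and uniformly from $\{0,\pi/2,\pi,3\pi/2\}$. For $\mathbf y\in\mathbb R^d$, define

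$$u_\nu(\mathbf y)=\frac Kk\sum_{i\in B(\nu)}\xi_i^\nu\cos(\omega_\nu y_i+\varphi_i),\qquad \omega_\nu=\frac1K\sqrt{\frac k{w_\nu}},\qquad W(\mathbf y)=R(\mathbf u(\mathbf y)).\tag{3}$$

Differentiation gives

$$w_\nu\|\nabla u_\nu(\mathbf y)\|^2=\frac1k\sum_{i\in B(\nu)}\sin^2(\omega_\nu y_i+\varphi_i)\le1,\qquad w_\nu\|\nabla^2u_\nu(\mathbf y)\|\le\frac1K.\tag{4}$$

**The loss.** Take $d=(2D+1)k$ and $n\ge d$. Write $\mathbf x'$ for the first $d$ entries of $\mathbf x$. Let $z_i=t_0$ for $i\le d$ and $z_i=0$ for $i>d$. Let $\chi$ be the continuously differentiable function with $\chi=-\rho$ on $I$ and $\chi''=\Gamma$ outside $I$. With $\mu=\zeta/(26G)$ and $a=b/(16G)$, define

$$l(\mathbf x)=\frac\mu2\|\mathbf x-\mathbf z\|^2-\mu a^2\,W\!\Big(\frac{\mathbf x'-\mathbf z'}a\Big)+\sum_{i\le d}\chi(x_i)+\frac\Gamma2\sum_{i>d}x_i^2.\tag{5}$$

**Remark 2** *Several ingredients have precedents. Chains of hidden random directions appear in [24, 5], and Proposition 4 below follows their argument. Recursive checkpoints appear in pebbling [1, 17], exponentially graded weights in the hardness of approximate equilibria [21], and random cosine features in [20]. Proposition 3 uses a leave-one-out, or cavity, argument [19]. The new ingredients are: (1) the monotone recursion (2), in which each variable tolerates an error proportional to its own weight; (2) the use of the features (3) to reduce a much larger perturbation to errors of this relative size at all scales at once.*

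## 4 Complexity Analysis

We state four propositions and then derive the main theorem. Throughout, $C_1$ is a sufficiently large absolute constant. The first proposition describes the checkpoint function (see Supplement A for the proof).

**Proposition 1** *The function $R$ has the following properties.*

*(a) $0\le R\le G$, $\;0\le\partial_\nu R\le Gw_\nu$ and $|\partial_\nu\partial_{\nu'}R|\le G\min(w_\nu,w_{\nu'})$.*

*(b) All first and second partial derivatives that involve a node outside $\mathcal A(\mathbf u)$ vanish at $\mathbf u$.*

*(c) If $t\ge2$, $u_{t-1}<1$ and $u_t<1$, then $\partial_tR(\mathbf u)=0$.*

*(d) If*

$$u_\nu\ge\frac{\partial_\nu R(\mathbf u)}{12\,w_\nu}-1\quad\text{for all }\nu\in\mathcal A(\mathbf u),\tag{6}$$

*then $u_\emptyset\ge4$.*

Although $W$ oscillates at exponentially high frequencies, its curvature is moderate (Supplement B).

**Proposition 2** *For all labels and phases, $0\le W\le G$, $\|\nabla W\|\le2G$ and $\|\nabla^2W\|\le13G$.*

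The next proposition is the key step (Supplement C). It places no bound on the linear part of the perturbation.

**Proposition 3** *Fix arbitrary labels and a function $\tilde h:\mathbb R^d\to\mathbb R$ with a $\frac14$-Lipschitz gradient. Let*

$$F(\mathbf y)=\tfrac12\|\mathbf y\|^2+\tilde h(\mathbf y)-W(\mathbf y).$$

*Assume $k\ge C_1K^2D^2$, or only $k\ge C_1K^2D$ if $\tilde h$ is affine. With probability at least $1-8^{-D}$ over the phases,*

$$\|\nabla F(\mathbf y)\|\le\varepsilon_0\ \Longrightarrow\ u_\emptyset(\mathbf y)\ge4\qquad\text{for all }\mathbf y\in\mathbb R^d,\tag{7}$$

*and $F$ has exactly one stationary point.*

Finally, the labels can only be discovered one at a time (Supplement D).

**Proposition 4** *Fix the phases, let the labels be independent and uniform, and let $k\ge C_1K^2D$. Suppose an algorithm queries germs of $W$ at no more than $2^{20D}$ points per round. With probability at least $1-8^{-D}$, every point $\mathbf y$ queried in the first $T$ rounds satisfies $u_\emptyset(\mathbf y)<1$.*

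We can now prove the main result.

**Theorem 1** *Let $\rho$ satisfy (A2) and (A3), and fix $\delta\in[0,1]$. There are constants $c,C>0$, depending only on $\rho$ and $\delta$, with the following property. For $0<\varepsilon<c$, put*

$$\Lambda=\log(1/\varepsilon),\qquad S=\begin{cases}\Lambda,&\delta=0,\\1,&\delta>0.\end{cases}$$

*For every $n\ge CS^2\Lambda^3$, there are a point $\mathbf z\in\mathbb R^n$ and a random loss $l$, always $(\zeta/2)$-strongly convex with a $2\Gamma$-Lipschitz gradient, such that for every perturbation $h$ of size $c/S$ at $\mathbf z$ and every algorithm, the following hold with probability at least $1-\varepsilon$.*

*(i) Problem (1) has exactly one Clarke critical point $\mathbf x^\star$. It is the global minimizer and has at most $CS^2\Lambda^3$ nonzero entries. The objective is $(c/S)$-strongly convex on the ball of radius $c/S$ around it.*

*(ii) No point queried in the first $c\,\varepsilon^{-2+\delta}/S^4$ rounds is $\varepsilon$-critical or lies within distance $c/S$ of $\mathbf x^\star$.*

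*If only linear perturbations are allowed, $\Lambda^3$ can be replaced by $\Lambda^2$.*

**Proof** Let $q=2^{2/(2-\delta)}$, and let $D$ be the largest integer such that

$$\varepsilon\le\mu a\varepsilon_0=\frac{\zeta b\,q^{-D/2}}{3328\,G^2}.\tag{8}$$

Increasing $D$ by one decreases the right side by a factor of at most $8$. Hence, for small $\varepsilon$, we have $D=\Theta(\Lambda)$, $G=\Theta(S)$, $1/\varepsilon\le4^D$ and

$$T\ge2^D=(q^{D/2})^{2-\delta}\ge c\,\varepsilon^{-2+\delta}/S^4.$$

Take $k=\lceil C_1K^2D^2\rceil$, or $k=\lceil C_1K^2D\rceil$ in the linear case. Then $d=(2D+1)k$ is $O(S^2\Lambda^3)$ or $O(S^2\Lambda^2)$, respectively. Use the loss (5) with independent uniform labels and phases. Its distribution does not depend on $h$.

We have $\zeta\le\chi''\le\Gamma$ almost everywhere. By Proposition 2, the Hessian of the second term in Eq. (5) has norm at most $13G\mu=\zeta/2$. Thus $l$ is $(\zeta/2)$-strongly convex with a $2\Gamma$-Lipschitz gradient, and (A1) holds.

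For small enough $c$, the size assumption gives $\|\nabla h(\mathbf z)\|\le\mu b/8$ and makes $\nabla h$ $(\mu/4)$-Lipschitz. Write

$$f(\mathbf x)=\frac\mu2\|\mathbf x-\mathbf z\|^2+h(\mathbf x)-\mu a^2W\!\Big(\frac{\mathbf x'-\mathbf z'}a\Big)+\sum_i\psi_i(x_i),\tag{9}$$

where $\psi_i(t)=\chi(t)+\rho(|t|)$ for $i\le d$ and $\psi_i(t)=\Gamma t^2/2+\rho(|t|)$ for $i>d$. Each $\psi_i$ is convex by (A3) and is minimized at $z_i$. For $i\le d$, it vanishes on $I$.

We first locate the $\varepsilon$-critical points. Let $\mathbf x$ be one, and take the inner product of a smallest element of $\partial^of(\mathbf x)$ with $\mathbf x-\mathbf z$. The terms $\psi_i$ contribute non-negatively. Using $\|\nabla W\|\le2G$ and $\varepsilon\le\mu b/8$, we obtain

$$\tfrac34\mu\|\mathbf x-\mathbf z\|\le\varepsilon+\tfrac18\mu b+2G\mu a\le\tfrac38\mu b.$$

Therefore $\|\mathbf x-\mathbf z\|\le b/2$. In particular, $x_i$ lies in the interior of $I$ for $i\le d$, and $\|\nabla h(\mathbf x)\|\le\mu b/4$.

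Assumptions (A2) and (A3) imply $\rho'(0)\ge2b\zeta\ge\mu b$. If $x_i\ne0$ for some $i>d$, then

$$|\partial_if(\mathbf x)|\ge\rho'(0)-\mu b/4>\varepsilon,$$

which is impossible. Hence $x_i=0$ for all $i>d$.

Now put $\mathbf y=(\mathbf x'-\mathbf z')/a$, and define $\tilde h(\cdot)=h(\mathbf z'+a\,\cdot\,,\mathbf 0)/(\mu a^2)$. The gradient of $\tilde h$ is $\frac14$-Lipschitz. By Eqs. (8) and (9),

$$\|\nabla F(\mathbf y)\|\le\varepsilon/(\mu a)\le\varepsilon_0.$$

On the event of Proposition 3, it follows that

$$\text{every $\varepsilon$-critical point $\mathbf x$ satisfies }\ u_\emptyset\big((\mathbf x'-\mathbf z')/a\big)\ge4.\tag{10}$$

We next prove the two claims on this event.

(i) A critical point of $f$ vanishes outside the first $d$ coordinates and gives a stationary point of $F$. So there is at most one. Since $f$ is coercive, its global minimizer $\mathbf x^\star$ is such a point.

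By Eq. (4), $u_\emptyset$ is $1$-Lipschitz. Hence $u_\emptyset>3$ on the open ball of radius $a$ around $\mathbf x^\star$, after rescaling. There Eq. (2) gives $W=2E_1+p(u_\emptyset)$. Since $p''\le0$ on that range, $\nabla^2W\preceq(60/K)\,\mathrm{Id}\preceq\frac14\mathrm{Id}$. By Eq. (9), $f$ is $(\mu/2)$-strongly convex on this ball. Both $\mu$ and $a$ are $\Theta(1/S)$.

(ii) The germ of $l$ at $\mathbf x$ is determined by $\mathbf x$ and the germ of $W$ at $(\mathbf x'-\mathbf z')/a$. Since $\varepsilon^{-10}\le2^{20D}$, Proposition 4 applies. On its event, every query of the first $T$ rounds has $u_\emptyset<1$. By Eq. (10), no such query is $\varepsilon$-critical, and each is at distance at least $3a$ from $\mathbf x^\star$.

The total failure probability is at most $2\cdot8^{-D}\le\varepsilon$. $\square$

**Remark 3** *For $\delta>0$, the permitted size of the perturbation does not shrink with $\varepsilon$. In particular, take $\delta=1$, $n=\lceil C\Lambda^2\rceil$ and $h(\mathbf x)=-\mathbf g^T\mathbf x$, where $\mathbf g\sim N(\mathbf 0,\sigma^2\mathrm{Id})$ and $\sigma=c/(2\sqrt n)$. This perturbation has size $c$ with probability at least $1-e^{-n/2}$. Every algorithm then has a fixed loss on which it needs $e^{\Omega(\sqrt n)}$ rounds with probability $1-o(1)$, although $1/\sigma$ and $\log(1/\varepsilon)$ are $O(\sqrt n)$.*

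## 5 Sharpness and Consequences

We first check that the exponent $2$ is the right one. The following bound is a quantitative form of the analysis in [12] (Supplement E).

**Proposition 5** *Run HONOR on problem (1) from $\mathbf x^0$, with switching threshold $\tau>0$ and quasi-Newton matrices whose eigenvalues lie in $[m,M]\subset(0,\infty)$. For $\varepsilon\le\tau$, it produces an $\varepsilon$-critical point within $1+C'(f(\mathbf x^0)-\inf f)/\varepsilon^2$ iterations. The constant $C'$ depends only on $m$, $M$, the line search parameters and the Lipschitz constant of $\nabla(l+h)$.*

On our instances, Eq. (9) gives $f(\mathbf z)-\inf f\le\mu a^2G+\mu b^2/96\le\zeta b^2$. Thus, for bounded smoothness and initial gap, the smoothed complexity is $\tilde\Theta(\varepsilon^{-2})$, and HONOR attains it. Exact Hessians and parallel queries can save only logarithmic factors. If $r$ is replaced by $\lambda\|\cdot\|_1$, the same problem is strongly convex with a bounded condition number, and proximal gradient descent needs $O(\log(1/\varepsilon))$ iterations.

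Without a penalty, we obtain a smoothed version of the classical lower bound of [5]. Here the linear part of the perturbation is unrestricted.

**Theorem 2** *There are absolute constants $c,C>0$ such that the following holds. Let $L,\Delta,\varepsilon>0$, $N=L\Delta/\varepsilon^2\ge C$ and $n\ge C\log^5N$. There is a random coercive function $l$ on $\mathbb R^n$, with an $L$-Lipschitz gradient and $l(\mathbf 0)-\inf l\le\Delta$, that has this property. For every $h$ with a $(cL/\log N)$-Lipschitz gradient and every algorithm, with probability at least $1-1/N$, all of the first $cN/\log^2N$ queries satisfy $\|\nabla(l+h)(\mathbf x)\|>\varepsilon$.*

**Proof** Take $q=2$, so that $G=c_0(D+1)$. Let $D$ be the largest integer with $896\,G^22^D\le N$. Then $T\ge cN/\log^2N$ and $N\le4^D$. Choose $k=\lceil C_1K^2D^2\rceil$, $d=n$, and uniform labels and phases. Redefine $\mu$ and $a$ by $\mu=L/(14G)$ and $\mu a^2=\Delta/G$, and put

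$$l(\mathbf x)=\tfrac\mu2\|\mathbf x\|^2-\mu a^2W(\mathbf x/a).$$

Proposition 2 gives the smoothness and gap bounds. The choice of $D$ gives $\varepsilon\le\mu a\varepsilon_0$. Apply Proposition 3 to $\tilde h(\mathbf y)=h(a\mathbf y)/(\mu a^2)$, and then Proposition 4. $\square$

The curvature permitted for $h$ is optimal up to the logarithm, because $h(\mathbf x)=L\|\mathbf x\|^2$ makes every such problem strongly convex with condition number at most $3$. The dimension must also grow with $1/\varepsilon$, as a volume argument shows (Supplement E).

**Proposition 6** *Let $\nabla l$ be $L$-Lipschitz, let $h(\mathbf x)=-\mathbf g^T\mathbf x$ with $\mathbf g\sim N(\mathbf 0,\sigma^2\mathrm{Id})$, and let $0<\varepsilon<L\varrho\sqrt n$. There is an algorithm that finds a point with $\|\nabla(l+h)(\mathbf x)\|\le\varepsilon$ whenever $[-\varrho,\varrho]^n$ contains a stationary point. Its expected number of gradient queries is at most*

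$$1+(4L\varrho/\sigma)^n\,\big\lceil\log_2(L\varrho\sqrt n/\varepsilon)\big\rceil.$$

Hence, when $L\varrho$ and $1/\sigma$ are polylogarithmic in $1/\varepsilon$, any lower bound of the form $\varepsilon^{-\Omega(1)}$ requires $n=\Omega(\Lambda/\log\Lambda)$.

Finally, the difficulty is not caused by hiding the loss in an oracle. An instance of **Sink-of-Verifiable-Line** (SVL) consists of circuits $\mathrm{Succ}$ and $\mathrm{Ver}$, a string $v_1\in\{0,1\}^m$ and an integer $T_0\le2^m$. Write $v_t=\mathrm{Succ}^{t-1}(v_1)$. It is promised that, for $t\le T_0$, $\mathrm{Ver}(v,t)=1$ exactly when $v=v_t$. The task is to find $v_{T_0}$. SVL is hard for randomized polynomial time if sub-exponentially secure indistinguishability obfuscation and injective one-way functions exist [2]. The next theorem is proved in Supplement F.

**Theorem 3** *Fix SCAD or MCP with rational parameters. An algorithm receives $\sigma$, $\varepsilon$, a vector $\mathbf g\sim N(\mathbf 0,\sigma^2\mathrm{Id})$ and a polynomial-time program that evaluates $l$ and $\nabla l$ to any requested precision. Suppose that, for every $(\zeta/2)$-strongly convex $l$ with a $2\Gamma$-Lipschitz gradient, it returns an $\varepsilon$-critical point of $l(\mathbf x)-\mathbf g^T\mathbf x+r(\mathbf x)$ with probability at least $1/2$. If its running time is polynomial in $n$, $1/\sigma$, $\log(1/\varepsilon)$ and the size and evaluation time of the program, then SVL can be solved in randomized polynomial time.*

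## 6 Conclusions

We have determined, up to logarithmic factors, the smoothed complexity of finding critical points of non-convex regularized problems whose losses have Lipschitz gradients. It has the worst-case order $\varepsilon^{-2}$ already in polylogarithmic dimension, even for a strongly convex loss and a unique critical point.

Our losses are constructed for this purpose, and their Hessians vary on very small scales. The results give no lower bound for the least squares or logistic loss. They show that an explanation of fast convergence for those losses must use more than convexity, gradient smoothness and independent additive noise. For Gaussian linear noise, the gap between the dependence $e^{\Omega(\sqrt n)}$ in Remark 3 and the exponential dependence on $n$ in Proposition 6 remains open.

# Supplementary Material

## A Proof of Proposition 1

**Proof** (a) Attach to each node $\nu$ the four quantities $s_1(u_\nu)$, $s_2(u_\nu)$, $s_3(u_\nu)$ and $p(u_\nu)/360$. For the moment, let all these quantities vary independently in $[0,1]$.

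By induction from the leaves, $R_\nu$ takes values in $[0,E_{|\nu|}]$ and is affine and non-decreasing in each quantity. The only monotonicity that is not immediate from Eq. (2) concerns $s_2(u_\nu)$, whose coefficient is

$$2E_{|\nu|+1}-R_{\nu0}-s_3(u_{\nu0})R_{\nu1}\ge0.$$

In particular, $0\le R\le E_0\le G$.

A quantity attached to $\nu$ occurs explicitly only in the formulas of $\nu$ and its parent. Each formula depends on the values $R_{\nu0},R_{\nu1}$ of the children with coefficients in $[0,1]$. Thus varying this quantity over $[0,1]$ changes $R$ by at most

$$E_{\max(|\nu|-1,0)}\le1440\,(G/c_0)\,w_\nu.$$

This bounds the corresponding partial derivative, which is non-negative. That derivative is affine in every other quantity, so the same number bounds the mixed second derivatives in absolute value. The functions $s$ and $p$ have bounded first and second derivatives. The chain rule now proves (a) for large $c_0$.

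(b) A node outside $\mathcal A(\mathbf u)$ is a proper descendant of the off-path child of some path node $\pi$. There are two cases.

- If $u_{\pi0}\le3$, the off-path child is $\pi1$. The variable in question occurs only in $R_{\pi1}$, which is multiplied by $s_3(u_{\pi0})$.
- If $u_{\pi0}>3$, the off-path child is $\pi0$. The variable occurs only in terms multiplied by $1-s_1(u_{\pi0})$ or $1-s_2(u_{\pi0})$.

In both cases, the multiplier and its first two derivatives vanish at $\mathbf u$.

(c) Define

$$A_\emptyset=1,\qquad A_{\nu0}=A_\nu\big(1-s_2(u_\nu)\big),\qquad A_{\nu1}=A_{\nu0}\,s_3(u_{\nu0}).$$

The coefficient of $p(u_\nu)$ in $R$ is $A_\nu w_\nu e_\nu$. By the monotonicity in (a),

$$\partial_\nu R\ge A_\nu w_\nu e_\nu\,p'(u_\nu),\tag{11}$$

with equality if $u_\nu<1$.

Let $\nu$ have number $t\ge2$. If $\nu$ is internal, its predecessor in post-order is $\nu1$, and the assumptions give $e_\nu=0$. If $\nu$ is a leaf, write $\nu=\pi10\cdots0$. Its predecessor is $\pi0$, and $A_\nu$ contains the factor $s_3(u_{\pi0})=0$. In both cases $\partial_\nu R=0$.

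(d) Call a node $\nu$ *stalled* if $\nu\in\mathcal A(\mathbf u)$, $A_\nu=1$ and $u_\nu<4$. We show that every stalled node has a stalled child. Since the tree is finite, the root cannot then be stalled, which means $u_\emptyset\ge4$.

Let $\nu$ be stalled. By Eq. (6) and (a), $u_\nu\ge-1$, so $p'(u_\nu)=60$. If $e_\nu=1$, Eqs. (6) and (11) give $u_\nu\ge4$, a contradiction. Hence $e_\nu<1$. This implies that $\nu$ is internal, that $u_\nu<2$, and that $\min(u_{\nu0},u_{\nu1})<4$.

Moreover, $\nu$ lies on the path. This is clear for the root. Otherwise its parent is on the path. If $\nu$ is a left child, it is selected because $u_\nu<2$. If it is a right child, $A_\nu=1$ forces its sibling's variable to exceed $3$, so it is again selected.

Thus both children of $\nu$ are active, and $A_{\nu0}=1$. If $u_{\nu0}<4$, then $\nu0$ is stalled. Otherwise $A_{\nu1}=1$ and $u_{\nu1}<4$, so $\nu1$ is stalled. $\square$

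## B Proof of Proposition 2

**Proof** The bound on $W$ is part of Proposition 1(a). Let $\mathcal A=\mathcal A(\mathbf u(\mathbf y))$. By Proposition 1(b),

$$\nabla W=\sum_{\nu\in\mathcal A}\partial_\nu R\,\nabla u_\nu,\qquad \nabla^2W=\sum_{\nu\in\mathcal A}\partial_\nu R\,\nabla^2u_\nu+\sum_{\nu,\nu'\in\mathcal A}\partial_\nu\partial_{\nu'}R\;\nabla u_\nu\nabla u_{\nu'}^T.$$

The active blocks are disjoint. Hence Eq. (4) gives $\|\nabla W\|^2\le G^2\sum_{\nu\in\mathcal A}w_\nu\le3G^2$, and the first sum in $\nabla^2W$ has norm at most $G/K=1/4$.

The second sum is a symmetric block matrix whose $(\nu,\nu')$ block has norm at most

$$\frac{G\min(w_\nu,w_{\nu'})}{\sqrt{w_\nu w_{\nu'}}}\le G\,2^{-|\,|\nu|-|\nu'|\,|/2}.$$

There are at most two active nodes at each depth. Each row of these bounds therefore sums to at most $2G\sum_{i\in\mathbb Z}2^{-|i|/2}<12G$, which bounds the norm of the matrix. $\square$

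## C Proof of Proposition 3

**Proof** For a possible active set $\mathcal A$ and a vector $\mathbf g\in[0,G]^{\mathcal A}$, define

$$\Phi_{\mathbf g}(\mathbf y)=\tfrac12\|\mathbf y\|^2+\tilde h(\mathbf y)-\sum_{\nu\in\mathcal A}g_\nu w_\nu u_\nu(\mathbf y).$$

The blocks are disjoint, so by Eq. (4) the Hessian of the sum has norm at most $G/K=1/4$. Thus $\Phi_{\mathbf g}$ is $\frac12$-strongly convex with a $\frac32$-Lipschitz gradient.

We first define the good event. Consider a triple $(\mathcal A,\nu,\hat{\mathbf g})$ in which $\nu\in\mathcal A$, $\hat g_\nu=0$, and all entries of $\hat{\mathbf g}\in[0,G]^{\mathcal A}$ are multiples of $\varepsilon_0/2$. Let $\tilde{\mathbf y}$ minimize $\Phi_{\hat{\mathbf g}}$. This point does not depend on the phases in $B(\nu)$.

For fixed $t$ and a random phase $\varphi$, we have $\mathbb E\cos(t+\varphi)=0$ and $\mathbb E\sin^2(t+\varphi)=1/2$. Condition on the phases outside $B(\nu)$ and apply Hoeffding's inequality to Eqs. (3) and (4). We obtain

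$$u_\nu(\tilde{\mathbf y})\ge-\tfrac12\qquad\text{and}\qquad w_\nu\|\nabla u_\nu(\tilde{\mathbf y})\|^2\ge\tfrac14,\tag{12}$$

except with probability $e^{-k/(8K^2)}+e^{-k/8}$. The number of triples is at most

$$2^D(2D+1)(1+2G/\varepsilon_0)^{2D}=e^{O(D^2)}.$$

So, for $k\ge C_1K^2D^2$, Eq. (12) holds for all triples with probability at least $1-8^{-D}$.

If $\tilde h$ is affine, then $\tilde y_i=-\partial_i\tilde h$ for $i\in B(\nu)$, whatever $\mathcal A$ and $\hat{\mathbf g}$ are. There are then only $T$ distinct events, and $k\ge C_1K^2D$ suffices.

Assume from now on that the good event holds. Let $\|\nabla F(\mathbf y)\|\le\varepsilon_0$, and put

$$\mathcal A=\mathcal A(\mathbf u(\mathbf y)),\qquad g_\nu=\partial_\nu R(\mathbf u(\mathbf y))/w_\nu\in[0,G].$$

Then $\nabla\Phi_{\mathbf g}(\mathbf y)=\nabla F(\mathbf y)$.

Fix $\nu\in\mathcal A$. Obtain $\hat{\mathbf g}$ from $\mathbf g$ by setting entry $\nu$ to zero and rounding the others down to multiples of $\varepsilon_0/2$. Let

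$$\Psi=\Phi_{\hat{\mathbf g}},\qquad \Phi=\Psi-g_\nu w_\nu u_\nu,$$

with minimizers $\tilde{\mathbf y}$ and $\bar{\mathbf y}$, respectively. Both functions belong to the family defined above. Rounding changes the gradient by at most $\sqrt3\,\varepsilon_0/2$, so $\|\nabla\Phi(\mathbf y)\|\le2\varepsilon_0$. Strong convexity gives $\|\mathbf y-\bar{\mathbf y}\|\le4\varepsilon_0$, and hence

$$|u_\nu(\mathbf y)-u_\nu(\bar{\mathbf y})|\le4\varepsilon_0/\sqrt{w_D}=\tfrac12.\tag{13}$$

Since $\nabla\Psi(\tilde{\mathbf y})=\mathbf 0$, we have $\nabla\Phi(\tilde{\mathbf y})=-g_\nu w_\nu\nabla u_\nu(\tilde{\mathbf y})$. The descent lemma and Eq. (12) yield

$$\Phi(\bar{\mathbf y})\le\Phi(\tilde{\mathbf y})-\tfrac13\|\nabla\Phi(\tilde{\mathbf y})\|^2\le\Phi(\tilde{\mathbf y})-\tfrac1{12}g_\nu^2w_\nu.$$

On the other hand, $\Psi(\bar{\mathbf y})\ge\Psi(\tilde{\mathbf y})$. If $g_\nu>0$, subtracting and dividing by $g_\nu w_\nu$ gives

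$$u_\nu(\bar{\mathbf y})\ge u_\nu(\tilde{\mathbf y})+g_\nu/12.\tag{14}$$

If $g_\nu=0$, Eq. (14) holds because $\bar{\mathbf y}=\tilde{\mathbf y}$.

Combining Eqs. (12), (13) and (14), we get $u_\nu(\mathbf y)\ge g_\nu/12-1$ for every $\nu\in\mathcal A$. This is Eq. (6), so Proposition 1(d) proves Eq. (7).

It remains to prove uniqueness. Let $\bar p$ agree with $p$ on $[-1,\infty)$ and be affine with slope $60$ to the left. It is concave, with $0\le\bar p'\le60$. By Eq. (4), the function

$$\bar F(\mathbf y)=\tfrac12\|\mathbf y\|^2+\tilde h(\mathbf y)-2E_1-\bar p(u_\emptyset(\mathbf y))$$

is $\frac12$-strongly convex. It equals $F$ on the open set $\{u_\emptyset>3\}$. By Eq. (7), every stationary point of $F$ lies in this set and is therefore the minimizer of $\bar F$. A stationary point exists because $F$ is coercive. $\square$

## D Proof of Proposition 4

**Proof** Condition on the random seed of the algorithm. Define

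$$W_t(\mathbf y)=R\big(u_1(\mathbf y),\dots,u_t(\mathbf y),0,\dots,0\big),$$

which depends only on the first $t$ labels. Consider the simulated run in which round $t$ is answered with germs of $W_t$. Its queries in round $t$ depend only on the first $t-1$ labels.

For each such query $\mathbf y$ and each $t'\ge t$, Hoeffding's inequality gives

$$\Pr\big(u_{t'}(\mathbf y)\ge1\big)\le e^{-k/(2K^2)}.$$

Outside an event of probability $T^22^{20D}e^{-k/(2K^2)}\le8^{-D}$, we therefore have $u_{t'}(\mathbf y)<1$ for all $t\le t'\le T$ and all queries $\mathbf y$ of round $t$.

These strict inequalities persist in a neighborhood of each query. There, moving $u_{t+1},\dots,u_T$ linearly to zero keeps $u_t,\dots,u_T$ below $1$. By Proposition 1(c), this does not change $R$. Hence $W=W_t$ near every query of round $t$. By induction, the real and simulated runs coincide for $T$ rounds. Taking $t'=T$ proves the claim. $\square$

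## E Proofs of Propositions 5 and 6

**Proof of Proposition 5** Let $L$ be the Lipschitz constant of $\nabla(l+h)$, and let $\alpha_0>0$ and $\beta,\gamma\in(0,1)$ be the line search parameters. Consider an iteration from $\mathbf x$ to $\mathbf x^+$ in which neither point is $\varepsilon$-critical. It suffices to show that $f$ decreases by at least $\varepsilon^2/C'$. Let $-\mathbf v$ be the smallest element of $\partial^of(\mathbf x)$.

(a) HONOR takes a quasi-Newton step when every $i$ with $x_iv_i<0$ has $|x_i|>\min(\|\mathbf v\|,\tau)$. Its direction $\mathbf p$ is obtained from $H\mathbf v$ by zeroing the entries whose signs differ from those of $\mathbf v$. Thus

$$\mathbf v^T\mathbf p\ge\mathbf v^TH\mathbf v,\qquad\|\mathbf p\|^2\le M\,\mathbf v^TH\mathbf v.$$

For $\alpha\le\varepsilon/(M\|\mathbf v\|)$, no coordinate of $\mathbf x+\alpha\mathbf p$ crosses zero. In that case [12, Proposition 2] states that

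$$f(\mathbf x+\alpha\mathbf p)\le f(\mathbf x)-\alpha\mathbf v^T\mathbf p+\tfrac12L\alpha^2\|\mathbf p\|^2.$$

The line search accepts the largest $\alpha=\alpha_0\beta^i$ that gives a decrease of at least $\gamma\alpha\,\mathbf v^TH\mathbf v$. Consequently,

$$\alpha\ge\beta\min\Big\{\alpha_0,\ \frac{2(1-\gamma)}{LM},\ \frac\varepsilon{M\|\mathbf v\|}\Big\}.$$

Since $\|\mathbf v\|>\varepsilon$, the decrease is at least $\gamma\alpha m\|\mathbf v\|^2\ge\varepsilon^2/C'$.

(b) Otherwise HONOR takes a proximal gradient step. Its step size is at least $\underline\alpha=\beta\min(\alpha_0,(1-\gamma)/L)$, and its decrease is at least $\gamma\|\mathbf x^+-\mathbf x\|^2/(2\alpha_0)$ [12, Proposition 3 and Eq. (9)]. The optimality condition of the step gives

$$\varepsilon<\mathrm{dist}(\mathbf 0,\partial^of(\mathbf x^+))\le(L+1/\underline\alpha)\|\mathbf x^+-\mathbf x\|.$$

The decrease is again at least $\varepsilon^2/C'$. $\square$

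**Proof of Proposition 6** Subdivide $[-\varrho,\varrho]^n$ dyadically. Retain a cube of side $t$ if its center $\mathbf c$ satisfies $\|\nabla l(\mathbf c)-\mathbf g\|\le Lt\sqrt n/2$, and subdivide only retained cubes. A cube containing a stationary point is always retained. After $\lceil\log_2(L\varrho\sqrt n/\varepsilon)\rceil$ subdivisions, every retained center has the required accuracy.

The unit ball has volume at most $(2\pi e/n)^{n/2}$, and the density of $\mathbf g$ is at most $(2\pi\sigma^2)^{-n/2}$. So a given cube is retained with probability at most $(\sqrt e\,Lt/(2\sigma))^n$. There are $(2\varrho/t)^n$ cubes of side $t$, and each retained cube causes $2^n$ queries. Each subdivision thus costs at most $(2\sqrt e\,L\varrho/\sigma)^n$ queries in expectation. $\square$

## F Proof of Theorem 3

We use the following result of Guruswami and Sudan [14]. For every $m$ and $\gamma>0$, there is a code $\{0,1\}^m\to\{\pm1\}^{k_0}$ with $k_0=\mathrm{poly}(m/\gamma)$. In time $\mathrm{poly}(m/\gamma)$, one can encode a message and list all messages whose codewords agree with a given word in at least a $\frac12+\gamma$ fraction of the positions.

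**Proof** Given an SVL instance, take $q=4$ and $D=\max(m,2)$, so that $T\ge T_0$. Extend the line by $v_t=v_{T_0}$ for $t>T_0$. We can still verify $v_t$, and compute it from $v_{t-1}$ and $t$.

Use the code with $\gamma=1/(8K)$. Repeat every symbol equally often so that the length $k$ is at least $C_1K^2D$. Let the label of node $t$ be the codeword of $v_t$. Draw the phases at random, and let $l$ be the loss (5) with $n=d$. Its curvature bounds hold for all labels and phases.

We first show how to recover $v_t$ from any $\mathbf y$ with $u_t(\mathbf y)\ge1/2$. Compute the cosines in Eq. (3) to within $1/(4K)$ and average over the repetitions. This gives $\mathbf c\in[-1,1]^{k_0}$ whose inner product with the codeword of $v_t$ is at least $k_0/(4K)$. Since

$$c_i=\frac12\int_{-1}^1\mathrm{sign}(c_i-\tau)\,d\tau,$$

one of the at most $k_0+1$ sign vectors obtained by thresholding $\mathbf c$ agrees with that codeword in at least a $\frac12+\gamma$ fraction of the positions. List-decode all these vectors and test the candidates with $\mathrm{Ver}$. This polynomial-time procedure either returns $v_t$ or certifies that $u_t(\mathbf y)<1/2$.

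We next evaluate $W$ and $\nabla W$ at $\mathbf y$. Call $t$ *known* if $t=1$ or if the procedure succeeds for $t$ or $t-1$. The label of a known node can be computed. Set $\hat u_t=u_t(\mathbf y)$ for known $t$, and $\hat u_t=0$ otherwise.

For an unknown $t$, both $u_t$ and $u_{t-1}$ are below $1$ near $\mathbf y$. They stay below $1$ when all unknown variables move linearly to zero. By Proposition 1(c), this replacement does not change $W$ near $\mathbf y$.

By Eq. (2) and the proof of Proposition 1(b), $R(\hat{\mathbf u})$ and its gradient can be computed by following one path and reading $2D+1$ entries of $\hat{\mathbf u}$. These entries are computed on demand. Rounding all entries to accuracy $2^{-P}$ changes the value and the gradient of $W$ by at most $2^{O(D)-P}$, by Proposition 1(a,b) and Eq. (4). Since $\chi$ is quadratic for SCAD and MCP, this gives a polynomial-time program for $l$ and $\nabla l$.

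Finally, run the assumed algorithm with $\varepsilon=\mu a\varepsilon_0$ and $\sigma=\mu b/(32n)$, generating the digits of $\mathbf g$ as they are read. The quantities $n$, $1/\sigma$ and $\log(1/\varepsilon)$ are polynomial in $m$. By Markov's inequality, $\|\mathbf g\|\le\mu b/8$ with probability at least $15/16$.

The derivation of Eq. (10) uses only this bound and Propositions 2 and 3, which allow arbitrary labels. Thus, with probability at least

$$\tfrac12-\tfrac1{16}-8^{-D}>\tfrac13,$$

the output $\mathbf x$ satisfies $u_T((\mathbf x-\mathbf z)/a)\ge4$. The decoding procedure then returns $v_T=v_{T_0}$. The answer can be verified, so independent repetitions amplify the success probability. $\square$
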